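# SCOUT: Online Learning of Sparse Independent Cascade Models in Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The independent cascade (IC) model is the standard description of how actions spread in a social network. Its edge probabilities are normally fitted by maximum likelihood, with at least one number in memory per edge. Small-space stream algorithms estimate pairwise frequency scores instead. We show that the IC likelihood itself can be learned online in space governed by the size of a good model, and not by the size of the graph.

For a user with at most $\Delta$ in-neighbors, our algorithm keeps $\tilde O(k/\varepsilon^2)$ bits and always holds an IC model. Consider any stream that is fixed independently of the algorithm's random choices. The expected log-likelihood of the predictions falls short of that of the best model in hindsight with $k$ incoming edges by at most $\varepsilon$ per adoption, plus a start-up cost of $\tilde O(\Delta/\varepsilon^2+k/\varepsilon^3)$. The learner may ask which neighbors are currently exposing the user; the table that answers these questions is not counted in its space.

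For small constant $\varepsilon$ we determine the worst-case tradeoff up to logarithmic factors. Memory of $\tilde\Theta(k)$ bits per user is necessary and sufficient, and above this threshold $S$ bits per user give a start-up cost of $\tilde\Theta(k+k\Delta/S)$. We also obtain guarantees for all sliding windows, and in sublinear space against models with few edges in total.

**Categories and Subject Descriptors**

H.2.8 [**Database Management**]: Database Applications - *Data Mining*

**Keywords**

Social influence, Independent cascade model, Streaming, Online learning, Memory–regret tradeoffs.

## 1. INTRODUCTION

A user of a microblogging platform may follow thousands of accounts and be moved by only a few of them. Finding those few, and the strength of their influence, is the first step in predicting cascades and in choosing seeds for a campaign. The accepted model is the independent cascade model [10], and the accepted way to fit it is maximum likelihood [20].

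Kutzkov, Bifet, Bonchi and Gionis [11] asked how influence can be learned in one pass with a small amount of memory per user. Since likelihood methods iterate over the data, they replaced the likelihood by a Jaccard score [7], which min-wise sketches can estimate. That score looks at one pair of users at a time. It cannot divide the credit for an adoption among several active neighbors, and so it cannot distinguish an influencer from an account that merely reacts to the same news. This leaves open whether the IC model itself can be learned in comparable space.

We answer this question in the online setting. The learner predicts each adoption with its current model. Its *regret* is the log-likelihood of the best sparse model in hindsight minus that of its own predictions. The stream need not come from an IC model, the activity of neighbors may be arbitrarily correlated, and cascades may be interleaved. We do assume that the stream is *oblivious*, meaning that it does not react to the learner's random choices.

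The difficulty is that the learner can watch only a few edges at a time. An edge of the best model may look useless for a long period, and once it is dropped it takes a long search to find it again. Its value also depends on which other edges are in the model.

We propose SCOUT, a chain of small learners, each of which holds at most one edge. A scout keeps its edge as long as the edge has paid a fixed *rent* out of its improvement to the predictions of the earlier scouts. If scouts are often occupied by edges with a long record, the rent is itself progress. Otherwise they are often free, and one of them picks up an edge of the best model at a moment after which that edge never defaults.

**Paper contributions and roadmap.** Section 4 analyzes a single scout. Sections 5 and 6 treat near-linear and sublinear space. All upper bounds are in expectation, for oblivious streams, in the access model of Section 3.

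- With $\tilde O(k/\varepsilon^2)$ bits per user, *every* user $v$ has regret at most $\varepsilon s_v+\tilde O(\Delta/\varepsilon^2+k/\varepsilon^3)$ against models with $k$ incoming edges (Section 5.2). Here $s_v$ is the number of non-seed adoptions by $v$. Failed exposures, which may be far more numerous, enter only through logarithms. Multiplying the memory by $b$ divides the term in $\Delta$ by $b$.

- For small constant $\varepsilon$ this tradeoff is optimal up to logarithmic factors (Section 5.1). The lower bound allows the users to share their memory, and holds on streams drawn from a true IC model. It also shows that competing with *all* IC models requires memory proportional to the number of edges.

- At the price of one more logarithm, and of predicting with a mixture of IC models, the guarantee holds on each window of the stream, with no window length chosen in advance (Section 5.3). Adaptive windows were posed as future work in [11].

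- With $\tilde O(k/\varepsilon^2)$ bits in total, one can compete with the best model that has $k$ edges in the whole network (Section 6).

Section 2 reviews earlier work and Section 7 concludes. The paper is theoretical and reports no experiments.

## 2. BACKGROUND AND RELATED WORK

**Learning influence probabilities.** Saito et al. [20] fit the IC likelihood by expectation maximization. Recovery guarantees are known under assumptions on the seeds or on the dependence between neighbors [14, 19, 26]. Mathioudakis et al. [13] introduced the problem of finding the most likely IC model with few edges, and gave an offline greedy method. Sparse models of this kind are our benchmark. Online methods for logarithmic loss, such as Soft-Bayes [15], need no distributional assumption but store a weight for every candidate.

**Online learning in small space.** Srinivas et al. [23] began the study of prediction with $D$ experts and $o(D)$ memory, and Peng and Zhang [18] obtained sublinear regret on oblivious streams. The closest earlier result is that of Peng and Rubinstein [17]. For bounded losses and $S$ at least polylogarithmic, they achieve the near-optimal regret $\tilde O(\sqrt{DT/S})$ over $T$ steps. See [2] for recent work under bandit feedback.

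These algorithms compete with a single expert. Treating each $k$-sparse model as an expert replaces $D$ by more than $\binom Dk$, so the guarantee starts only after a time exponential in $k$. Our start-up cost is linear in $D$. In exchange we retain a term $\varepsilon s$, which [17] does not have. Steinhardt and Duchi [24] study sparse regression in small space, but for independent samples and under conditions on the design. We know of no earlier algorithm that competes with sparse IC models on arbitrary oblivious streams using $o(\Delta)$ space per user and a polynomial start-up cost.

**Sources of the techniques.** Greedy construction of mixtures goes back to Li and Barron [12], and chains of online learners appear in [25, 1]. The boosting analysis of [1] needs smooth losses, whereas the IC log-likelihood has unbounded derivatives. Holding a random candidate until it fails a test is used in [23] and resembles Page's test [16]. The idea that the best expert needs to be sampled only once, at a time after which it is never evicted, is central to [18, 17]. Our stakes follow the Prod rule [3, 21]. The lower bound uses the information-theoretic method of [22, 24], developed further in [5, 6]. The new ingredients are the rent analysis of Lemma 1, sampling in proportion to an edge's own gains, and the way these combine to give the optimal dependence on $k$.

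## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed graph with $n$ users, $m$ edges and maximum in-degree $\Delta$. Each action starts from a set of seeds, which is not modeled. When $u$ adopts the action, it makes one attempt on each follower $v$ that has not yet adopted. The attempt succeeds with probability $p_{uv}$, in which case $v$ adopts one time unit later. Outside influence can be represented by a background user who is a seed of every action.

**Exposure sequences.** Fix a user $v$, and call its $D$ in-neighbors *candidates*. A *step* $(X_t,y_t)$ records that the candidates in $X_t$ made simultaneous attempts on $v$ for one action. We set $y_t=1$ if $v$ adopted and $y_t=0$ otherwise, and speak of adoption steps and failure steps. Steps of different actions may come in any order. We let $s$ be the number of adoption steps, and assume a known upper bound $T$ on the number of steps.

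Write $p_{uv}=1-e^{-\theta_u}$. The adoption probability at step $t$ is $1-e^{-\lambda_t}$, where $\lambda_t=\theta(X_t)=\sum_{u\in X_t}\theta_u$ is the *hazard*. A sequence of hazards has log-likelihood

$$\mathcal L(\lambda)=\sum_{t:y_t=1}f(\lambda_t)-\sum_{t:y_t=0}\lambda_t,\qquad f(x)=\ln(1-e^{-x}).$$

The IC log-likelihood of an action log is the sum of these quantities over the users. A *leak* is a constant added to every hazard. It is equivalent to one extra candidate that belongs to every $X_t$.

**Learners.** At step $t$ the learner may test candidates for membership in $X_t$. It predicts a hazard $\lambda_t$ and then sees $y_t$. Its regret is

$$\mathrm{Reg}_k=\sup_{\theta\ge0,\ |\mathrm{supp}\,\theta|\le k}\mathcal L\big((\theta(X_t))_t\big)-\mathcal L(\lambda).$$

The learner may draw uniformly random candidates from a read-only copy of the graph. If there is no such copy, all $n$ users serve as candidates.

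Space is the number of bits kept between steps. Time counts membership tests, random draws and arithmetic operations, including $\exp$ and $\ln$. On a raw log, the membership tests are answered from a table of the adopters of actions that are still spreading. This table is analogous to the per-user buffers in the first algorithm of [11], and it is not included in our space bounds.

**Parameters.** Throughout, $1\le k\le D$ and $0<\varepsilon\le1/8$. We put

$$Q=\max\{T,D,\lceil1/\varepsilon\rceil\},\qquad L=6\ln Q,\qquad B=L/\varepsilon^2,\qquad \rho=\varepsilon/(kL).$$

Thus $Q\ge8$. The notation $\tilde O$ hides powers of $L$.

FACT 1. *The function $f$ is increasing and concave. The function $\psi(z)=f(e^z)$ satisfies $0\le\psi'\le1$ and $|\psi''|\le1$.*

Indeed, with $x=e^z$ we have $\psi'=x/(e^x-1)$ and $\psi''=\psi'-\big(x/(2\sinh(x/2))\big)^2$.

FACT 2 ([4]). *Total variation and relative entropy, in nats, satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If $Z_1,\dots,Z_r$ are independent and $W$ takes at most $2^M$ values, then $\sum_iI(Z_i;W)\le M\ln2$.*

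## 4. CONSTANT SPACE: A SINGLE SCOUT

A scout plays the following game. There is a finite set $\mathcal O$ of *options*, with rewards $r_t(o)$ fixed in advance. Rewards lie in $[0,1]$ at adoption steps and in $[-1,0]$ at failure steps. Before step $t$ the scout is either idle or holds an option $o_t$ with a stake $w_t\in[0,1]$. Its *profit* is $\sum_tw_tr_t(o_t)$, where idle steps contribute zero.

The period during which one option is held is a *trial*. Algorithm 1 keeps three counters for the current trial: its gain $g$, its cost $c$, and its age $a$ measured in adoptions. The trial ends when its *balance* $(1-4\varepsilon)g-c-\rho a$ becomes negative, so $\rho$ is the rent. The stake starts near zero and grows with the record of the trial.

**Algorithm 1: SCOUT - ONE SCOUT**

```
STAKE
if idle then return 0
W ← exp(−L + ε((1−ε)g − (1+ε)c))
return W/(1+W)

UPDATE
Input: y_t and access to the rewards r_t
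if idle and y_t = 1 then
    draw o uniformly from O
    with probability r_t(o)/(2B): hold o and set g, c, a ← 0
if an option o is held then
    if y_t = 1 then g ← g + r_t(o); a ← a + 1
    else c ← c − r_t(o)
    if (1−4ε)g − c − ρa < 0 then become idle
```

A *witness* consists of a set $J\subseteq\mathcal O$ and, for each adoption step $t$, shares $0\le\sigma_t(o)\le r_t(o)$ with $\sum_{o\in J}\sigma_t(o)\le1$. Its *value* is

$$U=\sum_{o\in J}\Big[(1-4\varepsilon)\sum_{t:y_t=1}\sigma_t(o)+\sum_{t:y_t=0}r_t(o)-\rho s\Big].$$

LEMMA 1. *The profit of a scout is always at least $-2Q^{-4}$. If there is a witness of value $U\ge8B/\rho$, then the expected profit is at least*

$$\frac{\rho U}{8}\min\Big\{1,\frac{U}{8B|\mathcal O|}\Big\}-2Q^{-4}.$$

PROOF. Call a trial *mature* once $g\ge B$. Let $Z$ be the number of adoption steps that begin with a mature trial being held. We first bound the profit in terms of $Z$, and then bound $\mathbb EZ$.

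*Mature trials pay their rent.* Consider a step of a trial after its launch, with stake $w=W/(1+W)$ and reward $r$. The step replaces $W$ by

$$W'=We^{\varepsilon r-\varepsilon^2|r|}\le W(1+\varepsilon r),$$

where we used $x-x^2\le\ln(1+x)$ for $|x|\le1/2$. Hence

$$\ln(1+W')-\ln(1+W)\le\ln(1+\varepsilon wr)\le\varepsilon wr.$$

Just after the launch, $W\le2Q^{-6}$. So the profit of the trial is at least $\varepsilon^{-1}\ln(1+W_{\rm end})-2Q^{-5}$.

One step lowers the balance by at most $1$. When the trial or the stream ends, we therefore have $c\le(1-4\varepsilon)g-\rho a+1$, and so

$$\varepsilon^{-1}\ln W_{\rm end}=-L/\varepsilon+(1-\varepsilon)g-(1+\varepsilon)c\ \ge\ -L/\varepsilon+2\varepsilon g+\rho a-2.$$

If $g\ge B$, the right side is at least $\rho a$. There are at most $Q$ trials, which gives

$$\text{profit}\ge\rho Z-2Q^{-4}.\tag{1}$$

This proves the first claim.

*Immature trials seldom occupy the scout.* At an adoption step $t$, an idle scout launches $o$ with probability $q\,r_t(o)$, where $q=1/(2B|\mathcal O|)$. Suppose that an immature trial of $o$ is held at the start of step $t$. It was launched at an adoption step $t'<t$ such that the positive rewards of $o$ in $[t',t)$ sum to less than $B$. These steps $t'$ form a final segment of the adoption steps before $t$, so their rewards $r_{t'}(o)$ also sum to less than $B$.

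A union bound shows that an immature trial is held with probability at most $qB|\mathcal O|=1/2$. Let $\pi_t$ be the probability that a mature trial is held at the start of step $t$. Then

$$\Pr[\text{idle at the start of step }t]\ge\tfrac12-\pi_t.\tag{2}$$

*Many launches would last forever.* Fix $o\in J$. Let $z_t=(1-4\varepsilon)\sigma_t(o)-\rho$ at adoption steps and $z_t=r_t(o)$ at failure steps. During a trial of $o$, step $t$ changes the balance by at least $z_t$. Put

$$Y_t=\sum_{i\le t}z_i,\qquad \underline Y_t=\min_{i\ge t}Y_i,\qquad \mu_t(o)=\underline Y_t-\underline Y_{t-1}=(\underline Y_t-Y_{t-1})^+,$$

with $Y_0=0$. If $\mu_t(o)>0$, then $Y_i>Y_{t-1}$ for all $i\ge t$. In that case $t$ is an adoption step, $\mu_t(o)\le z_t\le\sigma_t(o)$, and a trial of $o$ launched at $t$ is never released. We call such a launch *lasting*.

Since $\underline Y_0\le0$, we have $\sum_t\mu_t(o)\ge\sum_tz_t$. Thus $\mu_t=\sum_{o\in J}\mu_t(o)$ satisfies $0\le\mu_t\le1$ and $\sum_t\mu_t\ge U$.

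Let $t^*$ be the first step with $\sum_{t\le t^*}\mu_t\ge U/2$. At least $U/2-1$ adoption steps follow it. Let $P$ be the probability of a lasting launch by step $t^*$. Lasting launches are mutually exclusive, and $r_t(o)\ge\mu_t(o)$ at adoption steps. Hence (2) gives

$$P\ge q\sum_{t\le t^*}\big(\tfrac12-\pi_t\big)\mu_t\ge q\,(U/4-\mathbb EZ).$$

A trial that is still held has $g\ge\rho a$, so it is mature once its age reaches $B/\rho$. A lasting launch by step $t^*$ therefore forces $Z\ge U/2-1-B/\rho\ge U/4$. It follows that $\mathbb EZ\ge PU/4$.

Either $\mathbb EZ\ge U/8$, or $P\ge qU/8$ and then $\mathbb EZ\ge qU^2/32$. Substituting in (1) completes the proof. □

## 5. NEAR-LINEAR SPACE

We now give each user its own chain of scouts. For constant $k$ and $\varepsilon$, the whole network then needs $\tilde O(n)$ bits, however dense it is.

### 5.1 Lower bound

We first describe what no learner can do. The following theorem, proved in the Appendix, allows arbitrary predictions, unlimited computation and free random bits.

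THEOREM 1. *Let $1\le k\le\Delta/2$. Consider the graph in which each of $\nu$ target users follows the same $\Delta$ sources and one background user. Suppose a learner keeps $\nu S$ bits in total, where $S\ge1$.*

1. *If $S\le k/8$, then for every $N$ there is an oblivious stream of $N$ steps on which the expected sum of $\mathrm{Reg}_{k+1}$ over the targets is at least $N/32$.*
2. *For every $S$ there is an oblivious stream, with $O(k\Delta)$ steps per target, on which the average over the targets $v$ of $\mathbb E\,\mathrm{Reg}_{k+1}-s_v/64$ is at least*
$$\frac k{64}\max\Big\{1,\frac{\Delta}{16S}\Big\}.$$

Taking $\nu=\Delta$ makes the targets about half of the network. Taking $k=\lfloor\Delta/2\rfloor$ in part 1 shows that $\Omega(m)$ bits are needed to compete with all IC models. Some restriction on the benchmark, such as sparsity, is therefore unavoidable.

### 5.2 Landmark model

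Let $b$ be an integer with $1\le b\le D$, which controls how much extra memory is used. Put

$$\kappa=\varepsilon L,\qquad K=\lceil32b/\rho\rceil,\qquad R=\lceil(2/\varepsilon)\ln Q\rceil.$$

Algorithm 2 has $R$ rounds of $K$ scouts. An option is a pair $(u,h)$, where $u$ is a candidate and $h=\kappa2^{-i}$ for an integer $0\le i\le L$. Thus $|\mathcal O|\le2LD$.

A hazard is passed along the chain. A scout that receives $\lambda_t$ and holds $(u,h)$ with stake $w$ passes on $\lambda_t+wh\mathbf 1[u\in X_t]$. After each round the hazard is multiplied by $1-\varepsilon$. The rewards of a scout that receives $\lambda_t$ are

$$r_t(u,h)=\begin{cases}\min\big\{1,\ \big(f(\lambda_t+h\mathbf 1[u\in X_t])-f(\lambda_t)\big)/\kappa\big\}&\text{if }y_t=1,\\[2pt]-h\mathbf 1[u\in X_t]/\kappa&\text{if }y_t=0,\end{cases}\tag{3}$$

rounded down to a multiple of $Q^{-2}$.

**Algorithm 2: SCOUT - NEAR-LINEAR MEMORY**

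```
SWEEP
Input: access to X_t, and y_t if it is already known
λ ← 1/Q
repeat R times
    for each of the next K scouts do
        w ← its STAKE;  (u, h) ← its option, if any
        if y_t is known then call its UPDATE with rewards (3) at λ
        if w > 0 and u ∈ X_t then λ ← λ + wh
    λ ← (1−ε)λ
return λ

PROCESSSTEP
predict the hazard SWEEP(X_t)
observe y_t and run SWEEP(X_t, y_t)
```

THEOREM 2. *Algorithm 2 keeps $O(bkL^3/\varepsilon^2)$ bits and takes time $O(bkL^2/\varepsilon^2)$ per step. Before each step it holds an IC model with $O(bkL^2/\varepsilon^2)$ nonzero edges and a leak of at most $1/T$. On every oblivious sequence of at most $T$ steps, of which $s$ are adoptions,*

$$\mathbb E\,\mathrm{Reg}_k\le16\varepsilon s+O\!\left(L^3\Big(\frac{D}{b\varepsilon^2}+\frac{k}{\varepsilon^3}\Big)\right).$$

PROOF. There are $RK=O(bkL^2/\varepsilon^2)$ scouts. Because the rewards are rounded, each scout's state fits in $O(L)$ bits. The predicted hazard is the leak $(1-\varepsilon)^R/Q$ plus a nonnegative linear function of the indicators $\mathbf 1[u\in X_t]$. Its coefficients are fixed before the step. This proves the claims about space, time and the form of the model.

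Since $-\ln(1-\varepsilon)\le8\varepsilon/7$, we have $(1-\varepsilon)^R\ge Q^{-3}$. So every hazard $x$ in the chain satisfies $x\ge Q^{-4}$, and hence

$$-f(x)\le L-1.\tag{4}$$

*Normalizing the benchmark.* Fix a $k$-sparse $\theta$ of finite log-likelihood, and let $C=\sum_{t:y_t=0}\theta(X_t)$. We modify $\theta$ in three ways.

First, lower every entry above $\ln Q$ to $\ln Q$. Each affected adoption step still contributes at least $\ln(1-1/Q)\ge-2/Q$, so this loses at most $2$ in total.

Second, if $C>s$, multiply $\theta$ by $x=s/C$. For $s>0$, Fact 1 shows that the log-likelihood changes by at least $s(\ln x+1/x-1)\ge0$. For $s=0$ the result is the zero vector, which is optimal.

Third, raise all nonzero entries to at least $Q^{-2}$. This adds at most $kT/Q^2\le1$ to $C$.

At a total loss of $3$, we may thus assume that $C\le s+1$ and that all nonzero entries lie in $[Q^{-2},\ln Q]$. For each $u$ in the support there is then an option $o_u=(u,\gamma_u\varepsilon\theta_u)$ with $\gamma_u\in[1/2,1]$. Write $\lambda^*_t=\theta(X_t)$.

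For a hazard sequence $\lambda$, define

$$\bar g_t=\min\{\kappa,\ f(\lambda_t+\varepsilon\lambda_t^*)-f(\lambda_t)\},\qquad \Gamma(\lambda)=\sum_{t:y_t=1}\bar g_t-\varepsilon C.$$

This is a clipped version of the gain from adding $\varepsilon\lambda^*$ to $\lambda$. By concavity, $\Gamma$ does not increase when the hazards increase.

*Progress of one scout.* Fix a scout, and condition on the random choices of all earlier scouts. No scout is affected by a later one, and the stream is oblivious. So the incoming sequence $\lambda$ and all the rewards of this scout are now fixed, and Lemma 1 applies. By concavity, the scout raises $\mathcal L$ by at least $\kappa$ times its profit.

We build a witness from $\theta$. At an adoption step, give each $u\in X_t$ in the support the amount $e_t(u)=\bar g_t\theta_u/\lambda_t^*$, and give other candidates zero. The amounts sum to $\bar g_t\le\kappa$. Since $\gamma_u\varepsilon\theta_u\le\varepsilon\lambda_t^*$, concavity gives

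$$f(\lambda_t+\gamma_u\varepsilon\theta_u)-f(\lambda_t)\ge\gamma_ue_t(u).$$

Hence $\sigma_t(o_u)=(\gamma_ue_t(u)/\kappa-Q^{-2})^+$ are valid shares. Let

$$V_u=(1-4\varepsilon)\sum_{t:y_t=1}e_t(u)-\varepsilon\theta_u\,|\{t:y_t=0,\ u\in X_t\}|,\qquad J=\{o_u:V_u>0\}.$$

Rounding costs the witness at most $kT/Q^2\le1$, and $\kappa k\rho=\varepsilon^2$. Its value therefore satisfies

$$\kappa U\ge\tfrac12\sum_uV_u^+-\varepsilon^2s-\kappa.$$

We have $\sum_uV_u=(1-4\varepsilon)\Gamma(\lambda)-4\varepsilon^2C$. Whatever the sign of $\Gamma(\lambda)$, this gives $\sum_uV_u^+\ge\Gamma(\lambda)/2-4\varepsilon^2C$. Consequently

$$4\kappa U\ge\Gamma(\lambda)-12\varepsilon^2(s+1)-4\kappa.\tag{5}$$

Put $U_0=8B\max\{1/\rho,|\mathcal O|/b\}$. If $U\ge U_0$, Lemma 1 gives an expected profit of at least

$$\rho U/(8b)-2Q^{-4}\ge4U/K-2Q^{-4}.$$

For every $U$, the expected profit is thus at least $4(U-U_0)/K-2Q^{-4}$.

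*Progress of one round.* From now on, let $\lambda$ be the output of the last scout of a round, before the multiplication by $1-\varepsilon$. Hazards only increase within the round. So (5) holds for each of its $K$ scouts with this final $\lambda$.

We have $U_0\ge512L$ and $K\le33LQ^3$. Thus both $4$ and $2KQ^{-4}$ are at most $U_0$. Summing over the scouts shows that together they raise $\mathbb E\mathcal L$ by at least

$$\mathbb E\,\Gamma(\lambda)-12\varepsilon^2(s+1)-6\kappa U_0.\tag{6}$$

The output of the round is $\lambda^-=(1-\varepsilon)\lambda$. We claim that

$$\Gamma(\lambda)+\mathcal L(\lambda^-)-\mathcal L(\lambda)\ \ge\ \varepsilon\big(\mathcal L(\lambda^*)-\mathcal L(\lambda^-)\big)-4\varepsilon^2s.\tag{7}$$

We check this one step at a time. A failure step contributes $\varepsilon(\lambda_t-\lambda_t^*)$ to the left side and $\varepsilon(\lambda^-_t-\lambda_t^*)$ to the right side, which is no larger.

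Now take an adoption step, drop the index $t$, and put $\delta=-\ln(1-\varepsilon)$. If $\bar g=\kappa$, then Fact 1 and (4) give

$$\bar g+f(\lambda^-)-f(\lambda)\ge\varepsilon L-\delta\ge\varepsilon(L-1)-\varepsilon^2\ge\varepsilon\big(f(\lambda^*)-f(\lambda^-)\big)-\varepsilon^2.$$

Otherwise let $\lambda^+=\lambda/(1-\varepsilon)$. Concavity gives $f(\lambda+\varepsilon\lambda^*)\ge(1-\varepsilon)f(\lambda^+)+\varepsilon f(\lambda^*)$, and so

$$\begin{aligned}\bar g+f(\lambda^-)-f(\lambda)\ \ge\ &\varepsilon\big(f(\lambda^*)-f(\lambda^-)\big)\\&+\big(f(\lambda^+)+f(\lambda^-)-2f(\lambda)\big)-\varepsilon\big(f(\lambda^+)-f(\lambda^-)\big).\end{aligned}$$

By Fact 1 the second line is at least $-\delta^2-2\varepsilon\delta\ge-4\varepsilon^2$. This proves (7).

*Combining the rounds.* Let $\Phi_j$ be $\mathcal L(\lambda^*)$ minus the expected log-likelihood of the output of round $j$. When we add (6) and the expectation of (7), the terms in $\Gamma$ cancel. We obtain

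$$(1+\varepsilon)\Phi_j\le\Phi_{j-1}+\varepsilon\big(16\varepsilon(s+1)+6LU_0\big).$$

The initial hazard loses at most $L$ per step, so $\Phi_0\le QL$. Also $(1+\varepsilon)^{-R}\le1/Q$. Therefore

$$\Phi_R\le L+16\varepsilon(s+1)+6LU_0.$$

Finally, $LU_0=O\big(L^3(k/\varepsilon^3+D/(b\varepsilon^2))\big)$. The stream is fixed, so we may take the supremum over $\theta$. □

Rescaling $\varepsilon$ gives the bounds stated in the introduction. Now let $\varepsilon$ be a small constant, and let $S$ be at least a sufficiently large multiple of $kL^3$. Take the largest $b$ that fits in $S$ bits. The start-up cost becomes $\tilde O(k+k\Delta/S)$, which matches Theorem 1.

The theorem also has a statistical reading. Suppose the steps are independent and identically distributed, and follow a $k$-sparse IC model. The expected log-likelihood ratio against the true model is then the sum of the expected relative entropies of the predictions. So the model held at a uniformly random one of $T$ steps has expected relative entropy at most

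$$16\varepsilon\Pr[y=1]+\tilde O\big(D/(b\varepsilon^2)+k/\varepsilon^3\big)/T.$$

No condition on the distribution of $X_t$ is needed.

### 5.3 Sliding window model

Influence changes over time, so one would like to compete with the best model for the recent past. We combine restarts on dyadic blocks with the fixed-share rule, in the usual way [9, 8].

THEOREM 3. *There is a learner with $O(bkL^4/\varepsilon^2)$ bits that predicts with a mixture of $O(L)$ IC models and has the following property. For every oblivious sequence of at most $T$ steps and every window $I$ of consecutive steps, the expected regret on $I$ against the best $k$-sparse model for $I$ is at most*

$$16\varepsilon s_I+O\!\left(L^4\Big(\frac{D}{b\varepsilon^2}+\frac{k}{\varepsilon^3}\Big)\right),$$

*where $s_I$ is the number of adoptions in $I$.*

PROOF. Run $\ell=\lceil\log_2T\rceil+1$ copies of Algorithm 2, restarting copy $i=0,\dots,\ell-1$ every $2^i$ steps. Keep weights $z_i$, initially $Q^{-2}$, and mix the predicted probabilities in proportion to these weights.

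Let $P_i$ and $P$ be the probabilities that copy $i$ and the mixture gave to the observed outcome. Replace $z_i$ by

$$(1-1/Q)\frac{z_iP_i}{\sum_jz_jP_j}+Q^{-2},$$

rounded down to a multiple of $Q^{-3}$. The weights remain at least $Q^{-2}$ and sum to at most $1$. The new weight is at least $(1-1/Q)z_iP_i/P$. By telescoping, on any interval the mixture loses at most $2\ln Q+2$ in log-likelihood to any one copy.

The window is a disjoint union of at most $2\ell$ dyadic blocks, and each block is a complete run of one copy. Apply Theorem 2 to each block and add the bounds. □

## 6. SUBLINEAR SPACE

When even a few words per user are too many, a single chain of scouts can serve the whole network. The guarantee then concerns the total log-likelihood. It requires no assumption on how activity is distributed among users.

THEOREM 4. *Let $1\le k\le m$, let $T$ bound the total number of steps of all users, and define $L$ with $D=m+1$. There is a learner that keeps $O(kL^3/\varepsilon^2)$ bits in total and has the following property. On every oblivious stream with $s$ non-seed adoptions, its expected total regret against the best IC model with $k$ edges and a common leak is at most*

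$$16\varepsilon s+O\big(L^3(m/\varepsilon^2+k/\varepsilon^3)\big).$$

PROOF. Take the edges as candidates, together with one candidate $\star$ for the leak. Replace a step $(X,y)$ of user $v$ by the step $(\{(u,v):u\in X\}\cup\{\star\},y)$. A model with $k$ edges and a common leak is a $(k+1)$-sparse vector for this single sequence, and its log-likelihood is unchanged. Apply Theorem 2 with $b=1$. □

## 7. CONCLUSION AND FUTURE WORK

On oblivious streams, the IC likelihood can be learned online, to within a small loss per adoption, in space nearly proportional to the number of edges in the benchmark model. The density of the graph affects the start-up cost. For small constant accuracy, we have determined the worst-case tradeoff between that cost and memory up to logarithmic factors.

Three questions remain. We have not shown that the powers of $1/\varepsilon$ are optimal. In particular, we do not know whether the term $\varepsilon s$ can be made $o(s)$ with $\tilde O(k)$ bits and a polynomial start-up cost. Our analysis also does not cover streams that react to the learner, where even the experts problem needs about $\sqrt D$ memory [17]. Finally, our constants are large, and the practical value of the method remains to be tested.

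## 8. REFERENCES

[1] A. Beygelzimer, E. Hazan, S. Kale, and H. Luo. Online gradient boosting. In *NIPS'15*.

[2] N. Brukhim, N. Cesa-Bianchi, and C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.

[3] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2006.

[5] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT'18*.

[6] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[7] A. Goyal, F. Bonchi, and L. V. S. Lakshmanan. Learning influence probabilities in social networks. In *WSDM'10*.

[8] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML'09*.

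[9] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32, 1998.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD'03*.

[11] K. Kutzkov, A. Bifet, F. Bonchi, and A. Gionis. STRIP: Stream learning of influence probabilities. In *KDD'13*.

[12] J. Q. Li and A. R. Barron. Mixture density estimation. In *NIPS'99*.

[13] M. Mathioudakis, F. Bonchi, C. Castillo, A. Gionis, and A. Ukkonen. Sparsification of influence networks. In *KDD'11*.

[14] P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. In *SIGMETRICS'12*.

[15] L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *ALT'17*.

[16] E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

[17] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS'23*.

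[18] B. Peng and F. Zhang. Online prediction in sub-linear space. In *SODA'23*.

[19] J. Pouget-Abadie and T. Horel. Inferring graphs from cascades: A sparse recovery framework. In *ICML'15*.

[20] K. Saito, R. Nakano, and M. Kimura. Prediction of information diffusion probabilities for independent cascade model. In *KES'08*.

[21] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *NIPS'14*.

[22] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS'14*.

[23] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC'22*.

[24] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. In *COLT'15*.

[25] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS'08*.

[26] Z. Zhang, W. Chen, X. Sun, and J. Zhang. Network inference and influence maximization from samples. arXiv:2106.03403.

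## 9. APPENDIX

PROOF. (of Theorem 1) We construct random streams that do not depend on the learner. It suffices to prove the bounds for a deterministic learner, since averaging then gives a fixed bad stream for each randomized learner. The learner may know the index of the current step. Let $M=\nu S$.

*The model.* Form $k$ disjoint groups of $d=\lfloor\Delta/k\rfloor\ge2$ sources, so that $kd\ge\Delta/2$. A *cell* is a pair consisting of a target and a group. There are $\nu k$ cells.

For each cell $i$, independently choose a uniformly random member $H_i$ of its group. The edge from $H_i$ to the target has probability $2/3$. Each background edge has probability $1/4$, and all other edges have probability zero. Each target thus has $k+1$ nonzero incoming edges.

An action for a cell with target $v$ has the following seeds: the background user, all targets other than $v$, and each member of the group independently with probability $1/2$. It produces exactly one step, which belongs to $v$. We reveal the cell to the learner. Encode the seeded members by $x\in\{\pm1\}^d$ and the outcome by $\bar y\in\{\pm1\}$. If $H_i=j$, the adoption probability is $P_j(x)=\frac12+\frac14x_j$.

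*Regret of one step.* Regret is at least the log-likelihood ratio against the true model. For a memory state $W$, let $\hat P(x)$ be the predicted adoption probability. Define

$$e_j(W)=\mathbb E_x\,\mathrm{KL}\big(P_j(x)\,\|\,\hat P(x)\big),$$

which is the expected contribution of the step to that ratio when $H_i=j$. For $j\ne j'$, Fact 2 gives

$$e_j(W)+e_{j'}(W)\ge\mathbb E_x\big(P_j(x)-P_{j'}(x)\big)^2=1/8.$$

Let $(j,j')$ be a uniformly random pair of distinct members of the group. Let $\zeta$ be the average total variation distance between the laws of $W$ under $H_i=j$ and under $H_i=j'$. The expected contribution of the step is then at least

$$(1-\zeta)/16.\tag{8}$$

This also holds if we condition on the other hidden members and include them in the average. It remains to show that $\zeta\le1/2$ on average over the cells.

*Part 1.* Choose the cell of each action independently and uniformly. Before any step, Fact 2 gives $\sum_iI(H_i;W)\le M\ln2$. Since $M\le\nu k/8$, the law of $W$ given $H_i$ is at average distance at most

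$$\sqrt{M\ln2/(2\nu k)}\le1/4$$

from the unconditional law of $W$. The triangle inequality gives $\zeta\le1/2$ on average. By (8), each step contributes at least $1/32$.

*Part 2.* The stream consists of $\lceil\nu kd/(8M)\rceil$ epochs. Each epoch has one action for every cell, in a fixed order.

Within an epoch, put $z_{ij}=x_{ij}\bar y_i$. Given the hidden members, all the variables $\bar y_i$ and $z_{ij}$ are independent. The variable $z_{ij}$ has mean $1/2$ if $j=H_i$, and all the others are uniform. More generally, for any set $F$ of pairs $(i,j)$, let $\mathbb P_F$ be the process in which exactly the $z_{ij}$ with $(i,j)\in F$ have mean $1/2$. Let $W_\tau$ be the state after epoch $\tau$.

Fix $F=\{(i,H_i)\}_i$ and a pair $(i,j)\notin F$, and let $F'=F\cup\{(i,j)\}$. Given $W_{\tau-1}$, the likelihood ratio of $W_\tau$ under $\mathbb P_{F'}$ against $\mathbb P_F$ is $1+\beta/2$, where

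$$\beta=\mathbb E_F[z_{ij}\mid W_{\tau-1},W_\tau]$$

and $z_{ij}$ belongs to epoch $\tau$. We have $\mathbb E_F\beta=0$. So the conditional relative entropy of this transition is

$$\mathbb E_F[-\ln(1+\beta/2)]\le\tfrac14\mathbb E_F\beta^2\le\tfrac12I_F(z_{ij};W_\tau\mid W_{\tau-1}).$$

The last inequality is the first part of Fact 2. By its second part, these mutual informations sum to at most $M\ln2$ over all pairs $(i,j)\notin F$. There are $\nu k(d-1)\ge\nu kd/2$ such pairs.

By the chain rule, the relative entropy between the laws of $W_\tau$ under $\mathbb P_F$ and $\mathbb P_{F'}$ is therefore at most $\tau M/(\nu kd)$ on average. At the start of every epoch of our stream this is at most $1/8$. So the average total variation distance is at most $1/4$.

Now compare $H_i=j$ with $H_i=j'$, keeping the other hidden members fixed. On average, each of the two laws of $W_\tau$ is within $1/4$ of the law in which both $(i,j)$ and $(i,j')$ are biased. They are thus within $1/2$ of each other.

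The state just before the action of cell $i$ in the next epoch is a function of $W_\tau$ and of fresh data from other cells. That data has the same law in both cases, so the distance does not increase. By (8), the steps contribute at least $1/32$ each on average.

Each target has

$$T_0=k\lceil kd/(8S)\rceil\ge k\max\{1,\Delta/(16S)\}$$

steps, and $s_v\le T_0$. Hence the average of $\mathbb E[\mathrm{Reg}_{k+1}-s_v/64]$ over the targets is at least $T_0/64$, as claimed. □
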